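# Core Sets of Linear Size for Geodesically Convex Optimization over Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing the maximum of $n$ geodesically convex functions on the $d\times d$ positive-definite matrices, that is, on the centered ellipsoids in $\mathbb R^d$, with the affine-invariant metric. This space has dimension $d(d+1)/2$. We prove that, if the functions are 1-Lipschitz and $\epsilon\in(0,1]$, then some $O(d/\epsilon^2)$ of them determine the optimal value to within $\epsilon$. The domain need not be bounded. An approximate Helly theorem for geodesically convex sets follows. Under a second-order condition, which holds for enclosing ellipsoids, Brascamp–Lieb constants, and the scaling of tensors of fixed order, the size drops to $O(d/\epsilon)$. This is optimal under that condition down to $\epsilon$ of order $1/d$. On simply connected symmetric spaces of nonpositive curvature, with the curvature of each factor normalized, the Lipschitz bound holds with the rank in place of $d$, and it is optimal over this class of spaces in both parameters. These are existence results; no running time is claimed.

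**Key Words.** Core sets, geodesic convexity, Helly-type theorems, Löwner ellipsoids, symmetric spaces.

## 1. Introduction

We ask how many constraints are needed to determine, up to a small error, the value of an optimization problem whose variable is an ellipsoid. A centered ellipsoid $\{x\in\mathbb R^d:x^TMx\le1\}$ is described by a point $M$ of the set $\mathcal P_d$ of symmetric positive-definite matrices. Given real functions $f_1,\dots,f_n$ on $\mathcal M\subseteq\mathcal P_d$ and a nonempty set $\mathcal I\subseteq\mathcal N:=\{1,\dots,n\}$, let

$$\nu(\mathcal I):=\inf_{M\in\mathcal M}\ \max_{i\in\mathcal I}f_i(M).\tag{1}$$

We call $\mathcal I$ an $\epsilon$-core set if $\nu(\mathcal I)\ge\nu(\mathcal N)-\epsilon$.

Many problems of this kind are convex along the geodesics of the affine-invariant metric

$$\delta(M,M'):=\|\log(M^{-1/2}M'M^{-1/2})\|,\tag{2}$$

where $\|\cdot\|$ is the Frobenius norm. Examples arise in covariance estimation (Refs. 1–2), operator and tensor scaling (Ref. 3), and Brascamp–Lieb inequalities (Ref. 4). The Helly theorem in geodesic spaces (Ref. 5) gives every such problem an exact core set of size $d(d+1)/2+1$. In a Euclidean space of the same dimension, that number cannot be lowered even for large $\epsilon$, as the affine functions defining a simplex show.

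The minimum-volume enclosing ellipsoid (MVEE) problem does much better. Its centered form is (1) with $f_i(M)=\log\big((q^i)^TMq^i\big)$ and $\det M=1$, and an error $\epsilon$ corresponds to a volume factor $e^{\epsilon d/2}$. In this normalization, Kumar and Yıldırım (Ref. 6) found core sets of size $O(d/\epsilon+d\log d)$. They closed by asking for similar results for other problems, for a unifying framework, and for lower bounds.

Related results fall into three groups. The first uses the algebra of sums of rank-one matrices. It includes later work on the MVEE (Refs. 7–8), where the size is now $O(d/\epsilon)$, and spectral sparsification (Ref. 9). The second consists of dimension-free results: core sets for balls and their Riemannian analogue (Refs. 10–11), the Frank–Wolfe framework of Clarkson (Ref. 12), and the no-dimension Helly theorem (Ref. 13). Their errors grow with a radius or a similar scale of the data. The third consists of coarse intersection theorems, for quasiconvex sets in Gromov hyperbolic spaces (Ref. 14) and for balls of a Finsler metric on $\mathcal P_d$ (Ref. 15); see also Ref. 16. There the error is a constant that depends on the space.

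We show that core sets of linear size come from the geometry of $\mathcal P_d$ and need no algebraic structure in the functions. For $\epsilon\in(0,1]$, every finite family of geodesically convex 1-Lipschitz functions has an $\epsilon$-core set with

$$|\mathcal I|=O(d/\epsilon^2).\tag{3}$$

Consequently, if every $\lceil700d/\epsilon^2\rceil$ members of a finite family of geodesically convex sets intersect, then some point is within distance $\epsilon$ of all of them. For functions that are $\kappa$-curved in the sense of Definition 2.1, we obtain

$$|\mathcal I|=O\big(d+d/(\kappa\epsilon)\big).\tag{4}$$

This contains the best known bound for the MVEE, up to a constant factor, and extends it to tensor scaling, Brascamp–Lieb constants, and Riemannian enclosing balls of any radius.

The parameter that matters is the rank of the space, which is the largest dimension of a flat totally geodesic subspace. The rank of $\mathcal P_d$ is $d$. On a simply connected symmetric space of nonpositive curvature and rank $\rho$, with normalized factors, (3) becomes $O(\rho/\epsilon^2)$, whatever the dimension. We prove that this bound is optimal over such spaces, and that (4) is optimal for $\kappa=1/8$ down to $\epsilon$ of order $1/d$. For Lipschitz functions on $\mathcal P_d$ itself, a gap between $d/\epsilon$ and $d/\epsilon^2$ remains.

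The main new tool is an inequality stating that, apart from $O(d)$ directions, linear combinations of symmetric matrices are controlled by their commutators. Its proof uses a matrix version of the row reweighting of Cohen et al. (Ref. 17). We then halve the support of a dual solution repeatedly, moving in directions where a second derivative is small. That strategy comes from discrepancy-based spectral sparsification (Refs. 18–19).

Section 2 gives the geometric setting and a dual formulation. Section 3 proves the commutator inequality. Section 4 contains the core set theorems and their applications. Section 5 treats other symmetric spaces, Section 6 gives the lower bounds, and Section 7 lists open problems.

**1.1. Notation.** For matrices of equal size, $\langle V,X\rangle:=\operatorname{trace}(V^TX)$ and $\|X\|^2:=\langle X,X\rangle$. The operator norm is $\|X\|_{\rm op}$, the Löwner order is $\preceq$, and $[V,X]:=VX-XV$. The $j$th unit vector is $e_j$. The unit simplex in $\mathbb R^n$ is $\mathcal S_n$, and $\operatorname{supp}(u):=\{i:u_i\ne0\}$. On a manifold, convexity always means geodesic convexity.

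## 2. Formulations

We first recall some standard facts (Refs. 20–21). For $M\in\mathcal P_d$ and symmetric $X$, put

$$M\circ X:=M^{1/2}e^XM^{1/2}.$$

The geodesics through $M$ are the curves $t\mapsto M\circ tX$, and we use $X$ as the coordinate of the corresponding tangent vector. In these coordinates the Riemannian metric is $\langle\cdot,\cdot\rangle$. The sectional curvature of an orthonormal pair $V,X$ is $-\|[V,X]\|^2/4\in[-1,0]$. A congruence $M\mapsto GMG^T$ is an isometry, and it acts on the coordinates by an orthogonal conjugation. Along a geodesic through $I$, a vector field with constant coordinates is parallel.

Through Section 4, we assume the following.

(A1) $\mathcal M$ is a complete, connected, totally geodesic submanifold of $\mathcal P_d$.

Examples are $\mathcal P_d$ and the block-diagonal matrices whose blocks have determinant one. The tangent space $\mathcal T_M$ of $\mathcal M$ at $M$ is closed under double commutators. Since the curvature is nonpositive, $\delta$ is jointly convex and the distance to a convex set is convex. Moreover, for $M_0\in\mathcal M$, the function $h:=\delta(\cdot,M_0)^2/2$ is smooth and satisfies

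$$h(M\circ X)\ge h(M)+\langle\nabla h(M),X\rangle+\|X\|^2/2.\tag{5}$$

The dual function of (1) is

$$\varphi(w):=\inf_{M\in\mathcal M}\sum_{i=1}^nw_if_i(M),\qquad w\in\mathcal S_n.\tag{6}$$

**Lemma 2.1.** If the $f_i$ are convex and $\nu(\mathcal N)>-\infty$, then $\varphi(w)=\nu(\mathcal N)$ for some $w\in\mathcal S_n$.

**Proof.** The set of $s\in\mathbb R^n$ for which some $M$ satisfies $f_i(M)\le s_i$ for all $i$ is convex. It is disjoint from the open convex set $\{s:\max_is_i<\nu(\mathcal N)\}$. A separating hyperplane has a nonnegative normal, which we scale to $w\in\mathcal S_n$. Then $\varphi(w)\ge\nu(\mathcal N)$. The reverse inequality is clear. □

Since $\nu(\operatorname{supp}(u))\ge\varphi(u)$, it is enough to replace $w$ by a sparse vector $u$ without decreasing $\varphi$ much. We do this first for the following class of functions.

**Definition 2.1.** Let $\kappa>0$. A function $f:\mathcal M\to\mathbb R$ is $\kappa$-curved if it is convex and differentiable and, at every $M$, with $V:=\nabla f(M)$,

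$$f(M\circ X)\ge f(M)+\langle V,X\rangle+(\kappa/2)\|[V,X]\|^2-o(\|X\|^2)\quad\text{as }X\to0\text{ in }\mathcal T_M.\tag{7}$$

For smooth $f$, this says that $\nabla^2f(X,X)\ge\kappa\|[\nabla f,X]\|^2$. It is much weaker than strong convexity, since it asks nothing in the directions that commute with the gradient.

The restriction to $\mathcal M$ of a $\kappa$-curved function on $\mathcal P_d$ is $\kappa$-curved. Indeed, for $X\in\mathcal T_M$, the self-adjoint operator $V\mapsto[X,[X,V]]$ preserves $\mathcal T_M$, and its quadratic form is $\|[V,X]\|^2$. Projecting the gradient onto $\mathcal T_M$ therefore cannot increase this form.

## 3. Commutator Inequality

We state the inequality for rectangular matrices, as needed in Section 5. For $V,X\in\mathbb R^{N\times r}$, let

$$Q(V,X):=\|VX^T-XV^T\|^2.$$

For symmetric matrices, $Q(V,X)=\|[V,X]\|^2$.

**Lemma 3.1.** Let $V_1,\dots,V_m\in\mathbb R^{N\times r}$ and $s>0$. There is a subspace $\mathcal E\subseteq\mathbb R^m$ of codimension less than $4r+s$ such that

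$$\Big\langle\sum_{j=1}^my_jV_j,\,X\Big\rangle^2\le\frac rs\,\|y\|^2\sum_{j=1}^mQ(V_j,X)\qquad\text{for all }y\in\mathcal E,\ X\in\mathbb R^{N\times r}.\tag{8}$$

**Proof.** We begin by reweighting the family. Fix $\eta>0$. For symmetric $m\times m$ matrices with $0\prec\Omega\preceq I$, define

$$R(\Omega):=\eta I+\sum_{j,k}\Omega_{jk}V_j^TV_k,\qquad\Psi(\Omega):=\log\det R(\Omega)-\tfrac12\log\det\Omega.$$

Since $R(\Omega)\succeq\eta I$, the function $\Psi$ tends to infinity as $\det\Omega\to0$. Hence it has a minimizer $\Omega$. The statement of the lemma is invariant under orthogonal changes of basis in $\mathbb R^m$, so we may assume that $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_m)$. Put

$$R:=R(\Omega),\qquad A_j:=\sqrt{\omega_j}\,V_jR^{-1/2},\qquad\Gamma_{jk}:=\langle A_j,A_k\rangle.$$

Then $\sum_jA_j^TA_j=I-\eta R^{-1}$, so the positive-semidefinite matrix $\Gamma$ has trace less than $r$.

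The derivative of $\Psi$ in the direction $\Omega^{1/2}D\Omega^{1/2}$ is $\langle D,\Gamma-I/2\rangle$. The choice $D=-yy^T$ is always feasible, which gives $\Gamma\preceq I/2$. If $\omega_j<1$, then $D=e_je_j^T$ is feasible, which gives $\Gamma_{jj}\ge1/2$. Therefore,

$$|\{j:\omega_j<1\}|<2r,\qquad\|\Gamma\|^2<r/2.\tag{9}$$

Next, consider the self-adjoint operator $\Theta(Y):=\sum_jA_jY^TA_j$ on $\mathbb R^{N\times r}$. Its matrix has the entries

$$\Theta_{(a,\alpha),(b,\beta)}=\sum_j(A_j)_{a\beta}(A_j)_{b\alpha}.$$

These are a permutation of the entries of $\sum_j\operatorname{vec}(A_j)\operatorname{vec}(A_j)^T$, a matrix with the same nonzero eigenvalues as $\Gamma$. Thus, the squared eigenvalues of $\Theta$ sum to $\|\Gamma\|^2<r/2$. It follows that the span $\mathcal W$ of the eigenvectors of $\Theta$ with eigenvalue above $1/2$ has dimension less than $2r$.

Given $X$, let $Y:=XR^{1/2}$, so that $A_jY^T=\sqrt{\omega_j}\,V_jX^T$. We have $\sum_j\|A_jY^T\|^2=\|Y\|^2-\eta\|X\|^2$. Applying the identity $\|Z-Z^T\|^2=2\|Z\|^2-2\operatorname{trace}(Z^2)$ to $Z=A_jY^T$ and summing gives

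$$\sum_j\omega_jQ(V_j,X)+2\eta\|X\|^2=2\langle Y,\,Y-\Theta(Y)\rangle.$$

In particular, $\Theta\preceq I$. If $Y'$ is the component of $Y$ orthogonal to $\mathcal W$, the right-hand side is therefore at least $\|Y'\|^2$. Since $\omega_j\le1$,

$$\|Y'\|^2\le\sum_jQ(V_j,X)+2\eta\|X\|^2.\tag{10}$$

Let $\mathcal E_\eta$ consist of the vectors $y$ that satisfy three conditions:

- $y_j=0$ whenever $\omega_j<1$;
- $\sum_jy_jA_j$ is orthogonal to $\mathcal W$;
- $y$ is orthogonal to the eigenvectors of $\Gamma$ with eigenvalue above $r/s$.

These impose fewer than $2r$, $2r$, and $s$ linear equations, respectively. For $y\in\mathcal E_\eta$,

$$\Big\langle\sum_jy_jV_j,X\Big\rangle^2=\Big\langle\sum_jy_jA_j,Y'\Big\rangle^2\le(y^T\Gamma y)\,\|Y'\|^2\le\frac rs\|y\|^2\|Y'\|^2.$$

Combine this with (10) and return to the original basis of $\mathbb R^m$. Let $\eta\to0$ along a sequence for which the subspaces $\mathcal E_\eta$ have a common dimension and converge. Their limit satisfies (8). □

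## 4. Sparse Dual Solutions and Core Sets

### 4.1. Halving the Support

Let $f_1,\dots,f_n$ be $\kappa$-curved. The infimum in (6) need not be attained, so we regularize it. Fix $\eta>0$ and $h$ as in (5), and let

$$F_u:=\sum_iu_if_i+\eta h,\qquad\Phi(u):=\min_{M\in\mathcal M}F_u(M).$$

The minimum exists by (5) and convexity. As an infimum of affine functions of $u$, the function $\Phi$ is upper semicontinuous.

**Lemma 4.1.** Let $k\ge32d$ be an integer and let $w\in\mathcal S_n$ satisfy $|\operatorname{supp}(w)|\le2k$. There is $u\in\mathcal S_n$ with $\operatorname{supp}(u)\subseteq\operatorname{supp}(w)$, $|\operatorname{supp}(u)|\le k$, and

$$\Phi(u)\ge\Phi(w)-33d/(\kappa k).$$

**Proof.** Let $\beta:=23d/(\kappa k^{3/2})$. Let $u$ maximize

$$J(u):=\Phi(u)-\beta\sum_i\sqrt{u_i}$$

over the vectors in $\mathcal S_n$ supported in $\operatorname{supp}(w)$. Since $\sum_i\sqrt{w_i}\le\sqrt{2k}$ and $23\sqrt2<33$, the bound on $\Phi(u)$ holds. We suppose that $|\operatorname{supp}(u)|>k$ and derive a contradiction.

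Fewer than $k/2$ components of $u$ exceed $2/k$. Hence $\mathcal J:=\{i:0<u_i\le2/k\}$ has more than $k/2$ elements. Let $M$ minimize $F_u$, and let $V_i:=\nabla f_i(M)$. Apply Lemma 3.1 to the matrices $\sqrt{u_i}\,V_i$, $i\in\mathcal J$, with $r=d$ and $s=k/4$. The resulting subspace has dimension greater than $k/2-4d-k/4\ge4$. It therefore contains a vector $y\ne0$ with $\sum_i\sqrt{u_i}\,y_i=0$.

Put $z_i:=y_i/\sqrt{u_i}$ for $i\in\mathcal J$ and $z_i:=0$ otherwise. By (8), the matrix $G:=\sum_iu_iz_iV_i$ satisfies

$$\langle G,X\rangle^2\le\frac{4d}k\|y\|^2L(X),\qquad\text{where }L(X):=\sum_{i=1}^nu_i\|[V_i,X]\|^2.\tag{11}$$

For small $|t|$, the vector $u(t)$ with components $u_i(1+tz_i)$ is feasible. The gradient of $F_{u(t)}$ at $M$ is $tG$. Write the minimizer of $F_{u(t)}$ as $M\circ X_t$. By (5) and convexity,

$$0\ge t\langle G,X_t\rangle+(\eta/2)\|X_t\|^2,$$

so $\|X_t\|=O(|t|)$. Now apply (7) to each $f_i$, and convexity to $h$. This gives

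$$\Phi(u(t))\ge\Phi(u)+t\sum_iu_iz_if_i(M)+t\langle G,X_t\rangle+\frac\kappa2L(X_t)-o(t^2).$$

By (11) and completing the square,

$$t\langle G,X_t\rangle+\frac\kappa2L(X_t)\ge-\frac{2d}{\kappa k}\|y\|^2t^2.$$

Adding the estimates for $t$ and $-t$ yields

$$\Phi(u(t))+\Phi(u(-t))-2\Phi(u)\ge-\frac{4d}{\kappa k}\|y\|^2t^2-o(t^2).\tag{12}$$

The corresponding second difference of $-\beta\sum_i\sqrt{u_i}$ is $(\beta/4)t^2\sum_i\sqrt{u_i}\,z_i^2+o(t^2)$. Since $\sqrt{u_i}\ge u_i\sqrt{k/2}$ on $\mathcal J$, it is at least

$$\frac{23}{4\sqrt2}\,\frac d{\kappa k}\|y\|^2t^2-o(t^2).$$

As $23/(4\sqrt2)>4$, this and (12) give $J(u(t))+J(u(-t))>2J(u)$ for small $t\neq0$. This contradicts the choice of $u$. □

**Theorem 4.1.** Let $f_1,\dots,f_n$ be $\kappa$-curved on $\mathcal M$, let $w\in\mathcal S_n$, and let $k\ge32d$ be an integer. There is $u\in\mathcal S_n$ with $\operatorname{supp}(u)\subseteq\operatorname{supp}(w)$, $|\operatorname{supp}(u)|\le k$, and

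$$\varphi(u)\ge\varphi(w)-66d/(\kappa k).$$

**Proof.** Choose $p\ge1$ with $n\le2^pk$, and apply Lemma 4.1 with $2^{p-1}k,\dots,2k,k$ in turn. The losses sum to less than $66d/(\kappa k)$. Since $\Phi(w)\ge\varphi(w)$, we obtain $u^\eta$ with the required support properties and

$$\sum_iu_i^\eta f_i(M)+\eta h(M)\ge\varphi(w)-66d/(\kappa k)\qquad\text{for all }M\in\mathcal M.$$

Let $u$ be a limit point of $u^\eta$ as $\eta\to0$. The support properties pass to the limit, and so does the inequality for each fixed $M$. □

### 4.2. Lipschitz Functions

We now show that every convex Lipschitz function is uniformly close to a curved one. We use the Moreau envelope

$$f^\tau(M):=\min_{P\in\mathcal M}\big\{f(P)+\delta(M,P)^2/(2\tau)\big\}.$$

For continuous convex $f$, the minimizer $P(M)$ exists and is unique, and the map $M\mapsto P(M)$ is nonexpansive (Ref. 22, Section 2.2).

**Lemma 4.2.** Let $f$ be convex and 1-Lipschitz on $\mathcal M$, and let $\tau\in(0,1]$. Then $f-\tau/2\le f^\tau\le f$, and $f^\tau$ is $(\tau/5)$-curved.

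**Proof.** The two bounds follow from the Lipschitz property and the choice $P=M$. The envelope is convex because $\delta^2$ is jointly convex.

Fix $M$. After a congruence, we may assume that $P(M)=I$ and $M=e^{\tau V}$ with $V\in\mathcal T_I$. The optimality of $P(M)$ and the convexity of $f$ give

$$f(e^Y)\ge f(I)+\langle V,Y\rangle\qquad\text{for all }Y\in\mathcal T_I.\tag{13}$$

Taking $Y=V$ shows that $\|V\|\le1$.

For $X\in\mathcal T_M$, write $P(M\circ X)=e^Y$. Then $\|Y\|\le\|X\|$. The first and second variation formulas for the energy of the geodesic $e^{t\tau V}$, $0\le t\le1$, give

$$\tfrac12\delta(M\circ X,e^Y)^2=\tfrac12\tau^2\|V\|^2+\tau\langle V,X-Y\rangle+\tfrac12\Xi+O(\|X\|^3),\tag{14}$$

where

$$\Xi:=\int_0^1\Big(\|Z'(t)\|^2+\frac{\tau^2}4\|[V,Z(t)]\|^2\Big)\,dt$$

and $Z$ is the Jacobi field with $Z(0)=Y$ and $Z(1)=X$.

Take an orthonormal eigenbasis of $V$, with eigenvalues $v_a$, and put $\sigma_{ab}:=\tau|v_a-v_b|/2\le1/\sqrt2$. Then

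$$\Xi=\sum_{a,b}\int_0^1\big(Z_{ab}'(t)^2+\sigma_{ab}^2Z_{ab}(t)^2\big)\,dt.$$

Among scalar functions with $z(1)=\xi$, the integral $\int_0^1(z'^2+\sigma^2z^2)\,dt$ is minimized by $\xi\cosh(\sigma t)/\cosh\sigma$, with value $\xi^2\sigma\tanh\sigma$. For $\sigma^2\le1/2$, we have $\tanh\sigma\ge\sigma-\sigma^3/3\ge5\sigma/6$. Therefore,

$$\Xi\ge\frac56\sum_{a,b}\sigma_{ab}^2X_{ab}^2\ge\frac{\tau^2}5\|[V,X]\|^2.$$

Divide (14) by $\tau$ and add (13). The terms linear in $Y$ cancel, leaving

$$f^\tau(M\circ X)\ge f^\tau(M)+\langle V,X\rangle+(\tau/10)\|[V,X]\|^2-O(\|X\|^3).$$

Finally, the choice $P=I$ gives $f^\tau(M\circ X)\le f^\tau(M)+\langle V,X\rangle+O(\|X\|^2)$. Hence $f^\tau$ is differentiable at $M$ with gradient $V$, and (7) holds. □

**Theorem 4.2.** Let $f_1,\dots,f_n$ be convex and 1-Lipschitz on $\mathcal M$, let $w\in\mathcal S_n$ satisfy $\varphi(w)>-\infty$, and let $\epsilon\in(0,1]$. There is $u\in\mathcal S_n$ with $\operatorname{supp}(u)\subseteq\operatorname{supp}(w)$ such that

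$$|\operatorname{supp}(u)|\le\lceil700d/\epsilon^2\rceil,\qquad\varphi(u)>\varphi(w)-\epsilon.$$

**Proof.** Apply Theorem 4.1 to the envelopes with $\tau=\epsilon$, taking $k=\lceil700d/\epsilon^2\rceil$. By Lemma 4.2, the total loss is at most $\epsilon/2+330d/(\epsilon k)<\epsilon$. □

### 4.3. Core Set Results

**Theorem 4.3.** Let $\mathcal M$ satisfy (A1), and let $\epsilon\in(0,1]$.

(i) If $f_1,\dots,f_n$ are convex and 1-Lipschitz, then they have an $\epsilon$-core set of size at most $\lceil700d/\epsilon^2\rceil$.

(ii) If $f_1,\dots,f_n$ are $\kappa$-curved, then they have an $\epsilon$-core set of size at most $\max\{32d,\lceil66d/(\kappa\epsilon)\rceil\}$.

**Proof.** If $\nu(\mathcal N)=-\infty$, any one index will do. Otherwise, take $w$ from Lemma 2.1 and $u$ from Theorem 4.2 or Theorem 4.1. Then $\nu(\operatorname{supp}(u))\ge\varphi(u)\ge\nu(\mathcal N)-\epsilon$. □

**Corollary 4.1.** Let $\mathcal C_1,\dots,\mathcal C_n\subseteq\mathcal M$ be convex, and let $\epsilon\in(0,1]$. If every $\lceil700d/\epsilon^2\rceil$ or fewer of these sets have a common point, then some $M\in\mathcal M$ satisfies $\delta(M,\mathcal C_i)<\epsilon$ for all $i$.

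**Proof.** Let $f_i:=\delta(\cdot,\mathcal C_i)$, and take $w$ and $u$ as in the proof of Theorem 4.3(i). Then $0=\nu(\operatorname{supp}(u))\ge\varphi(u)>\nu(\mathcal N)-\epsilon$. □

**Remark 4.1.** The no-dimension Helly theorem of Ref. 13 requires all the intersections to meet one fixed ball, and its error is proportional to the radius of that ball. Corollary 4.1 allows the intersections to be arbitrarily far apart.

### 4.4. Applications

**Lemma 4.3.** The following functions are curved on $\mathcal P_d$.

(i) Let $\Pi:GL_d(\mathbb R)\to GL_N(\mathbb R)$ be a smooth homomorphism with $\Pi(G^T)=\Pi(G)^T$. Suppose that its derivative at $I$ satisfies $\|\Pi'(X)\|_{\rm op}\le\ell\|X\|_{\rm op}$ for all $X\in\mathbb R^{d\times d}$. For $v\neq0$, the function $\log(v^T\Pi(M)v)$ is $\ell$-Lipschitz and $1/(2\ell^2)$-curved.

(ii) If $B\in\mathbb R^{s\times d}$ has rank $s\ge1$, then $s^{-1}\log\det(BMB^T)-d^{-1}\log\det M$ is $(1/2)$-curved.

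(iii) For $A\in\mathcal P_d$ and $\eta>0$, the function $(\delta(M,A)^2+\eta^2)^{1/2}$ is $(1/3)$-curved.

**Proof.** In each case, let $f$ be the function and $V$ its gradient at $M$.

(i) Replace $v$ by the unit vector along $\Pi(M^{1/2})v$. Then $f(M\circ X)=f(M)+\log(v^Te^{\Pi'(X)}v)$. Hence $\langle V,X\rangle=v^T\Pi'(X)v$, which gives the Lipschitz bound, and

$$\nabla^2f(X,X)=\|x\|^2,\qquad x:=\Pi'(X)v-\langle V,X\rangle v.$$

We argue as in the Robertson uncertainty inequality. The matrix $K:=[X,V]$ is skew-symmetric, so $v^T\Pi'(K)v=0$ and $\|K\|_{\rm op}\le\|K\|/\sqrt2$. Therefore,

$$\|K\|^2=\langle V,[X,K]\rangle=v^T[\Pi'(X),\Pi'(K)]v=2x^T\Pi'(K)v\le\sqrt2\,\ell\,\|x\|\,\|K\|.$$

(ii) Let $P$ be the orthogonal projection onto the row space of $BM^{1/2}$. Expanding the determinant gives $V=P/s-I/d$ and

$$\nabla^2f(X,X)=s^{-1}\operatorname{trace}(PX^2-PXPX)=(s/2)\|[V,X]\|^2.$$

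(iii) Here $\|V\|\le1$. In an eigenbasis of $V$, with eigenvalues $v_a$, put $\sigma_{ab}:=f(M)|v_a-v_b|/2$. The Jacobi field formula for the Hessian of $\delta(\cdot,A)^2/2$ gives

$$f(M)\,\nabla^2f(X,X)=\sum_{a,b}\sigma_{ab}\coth(\sigma_{ab})X_{ab}^2-\langle V,X\rangle^2,$$

where $\sigma\coth\sigma$ is read as 1 at $\sigma=0$. The diagonal terms sum to at least $\langle V,X\rangle^2$. For the others, use $\coth\sigma\ge1$ and $|v_a-v_b|\le\sqrt2$. This yields $\nabla^2f(X,X)\ge\|[V,X]\|^2/(2\sqrt2)$. □

For the MVEE, lift the points to $\mathbb R^{d+1}$ as in Ref. 6, take $\Pi(G)=G$, and use the additive error $2\log(1+\epsilon)/(d+1)$. Theorem 4.3(ii) then recovers the known size $O(d^2/\epsilon)$ for a volume factor $1+\epsilon$. We are not aware of earlier bounds of the following kind.

**Corollary 4.2.** Let $\epsilon\in(0,1]$, let $T_1,\dots,T_n\in\mathbb R^{d_1}\otimes\dots\otimes\mathbb R^{d_\ell}$ be nonzero, and define

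$$\operatorname{cap}(\mathcal I):=\inf_{\det G_1=\dots=\det G_\ell=1}\ \max_{i\in\mathcal I}\|(G_1\otimes\dots\otimes G_\ell)T_i\|^2.$$

Some $\mathcal I$ of size at most $\lceil132\ell^2(d_1+\dots+d_\ell)/\epsilon\rceil$ satisfies $\operatorname{cap}(\mathcal I)\ge e^{-\epsilon}\operatorname{cap}(\mathcal N)$.

**Proof.** Let $d=\sum_jd_j$, and let $\mathcal M$ consist of the block-diagonal matrices with blocks $G_j^TG_j$. Embed $T_i$ in $(\mathbb R^d)^{\otimes\ell}$ by placing its $j$th factor in the $j$th block. Apply Lemma 4.3(i) with $\Pi(G)=G^{\otimes\ell}$, restrict to $\mathcal M$, and use Theorem 4.3(ii). □

For comparison, the Helly theorem gives $O(\sum_jd_j^2)$ tensors, and spectral sparsification of the $T_i$ as vectors gives $O(d_1\cdots d_\ell/\epsilon^2)$.

Next, let $B_i:\mathbb R^d\to\mathbb R^{d_i}$ be surjective linear maps, with $d_i\ge1$, and let $p\ge0$ satisfy $\sum_ip_id_i=d$. The Brascamp–Lieb constant $\mathrm{BL}(p)$ is the least constant such that

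$$\int_{\mathbb R^d}\prod_ig_i(B_ix)^{p_i}\,dx\le\mathrm{BL}(p)\prod_i\Big(\int g_i\Big)^{p_i}$$

for all nonnegative integrable $g_i$.

**Corollary 4.3.** If $\mathrm{BL}(p)<\infty$ and $k\ge32d$ is an integer, then there are exponents $p'\ge0$ with at most $k$ nonzero components such that $\sum_ip_i'd_i=d$ and

$$\mathrm{BL}(p')\le e^{66d^2/k}\,\mathrm{BL}(p).$$

**Proof.** By the theorem of Lieb (Ref. 23; see also Ref. 4), $\mathrm{BL}(p)^2$ is the supremum of $\prod_i(\det A_i)^{p_i}/\det(\sum_ip_iB_i^TA_iB_i)$ over $A_i\succ0$. Rewrite the denominator using $-\log\det S=\max_{M\succ0}\{\log\det M-\langle M,S\rangle+d\}$, and maximize over the $A_i$. This gives

$$-2\log\mathrm{BL}(p)=\inf_{M\succ0}\Big\{\sum_ip_i\log\det(B_iMB_i^T)-\log\det M\Big\}.$$

For the functions of Lemma 4.3(ii) and the weights $w_i=p_id_i/d$, the right-hand side is $d\,\varphi(w)$. Apply Theorem 4.1 with $\kappa=1/2$, and set $p_i'=du_i/d_i$. □

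**Corollary 4.4.** Let $\epsilon\in(0,1]$. Every finite subset of $\mathcal P_d$ contains at most $\lceil198d/\epsilon\rceil$ points whose smallest enclosing ball in the metric (2) has radius within an additive $\epsilon$ of that of the whole set.

**Proof.** Apply Theorem 4.3(ii) to the functions of Lemma 4.3(iii). Let $\eta\to0$ along a sequence for which the core set is the same. □

## 5. Other Symmetric Spaces

A simply connected symmetric space of nonpositive curvature is the product of a Euclidean space and of irreducible factors of noncompact type (Ref. 21). The metric of each factor is unique up to scale. A statement about additive errors has to restrict these scales, and we do so through the curvature.

**Theorem 5.1.** There is an absolute constant $\gamma$ with the following property. Let $\mathcal M$ be a simply connected symmetric space of nonpositive curvature and rank $\rho\ge1$. Suppose that each irreducible nonflat factor has minimum sectional curvature at most $-1$. Then Theorem 4.2, Theorem 4.3(i), and Corollary 4.1 hold on $\mathcal M$ with $700d$ replaced by $\gamma\rho$.

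**Proof.** A connected semisimple matrix group that is closed under transposition realizes its symmetric space as the totally geodesic set of matrices $GG^T$ (Ref. 20, Chapter II.10). For each factor, we choose such a realization and a linear isometric embedding $\Lambda$ of its tangent space at $I$ into a space of matrices, such that

$$Q(\Lambda V,\Lambda X)\le4\|[V,X]\|^2.\tag{15}$$

The number of columns of $\Lambda V$ will be at most an absolute constant times the rank of the factor. The Cartan classification (Ref. 21, Chapter X) leaves three cases.

(a) The groups $SO_0(p,q)$, $SU(p,q)$, and $Sp(p,q)$, with $p\le q$, have rank $p$. In the defining representation, viewed over $\mathbb R$, tangent vectors have the form

$$V=\begin{bmatrix}0&B^T\\B&0\end{bmatrix},\qquad X=\begin{bmatrix}0&C^T\\C&0\end{bmatrix},$$

where $B$ and $C$ have at most $4p$ columns. Put $\Lambda V:=\sqrt2B$. Since $BC^T-CB^T$ is a block of $[V,X]$, (15) holds.

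(b) The other classical groups are $SL_m(\mathbb R)$, $SL_m(\mathbb C)$, $SL_m(\mathbb H)$, $Sp(2m,\mathbb R)$, $Sp(2m,\mathbb C)$, $SO(m,\mathbb C)$, and $SO^*(2m)$. Each has rank at least $m/3$ and a defining representation of real dimension at most $4m$. Put $\Lambda V:=V$.

(c) There are finitely many exceptional groups. Use the adjoint representation and put $\Lambda V:=V$.

Realize the Euclidean factor isometrically by diagonal matrices, again with $\Lambda V:=V$. Block-diagonal sums now give a realization of $\mathcal M$ that satisfies (A1), and a map $\Lambda$ with $r=O(\rho)$ columns that satisfies (15). Congruences carry $\Lambda$ to every tangent space.

The size of the matrices entered Sections 4.1 and 4.2 only through the use of Lemma 3.1 to obtain (11). Apply that lemma to the matrices $\sqrt{u_i}\,\Lambda V_i$ instead. By (15), for $k\ge32r$ we obtain (11) for all $X\in\mathcal T_M$, with $16r/k$ in place of $4d/k$. Hence Theorem 4.1 holds with loss $264r/(\kappa k)$, and Theorem 4.2 holds for the induced metric with $2800r$ in place of $700d$.

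On each irreducible factor, the induced metric is a constant multiple of the given one, so the two product metrics have the same geodesics. The induced curvature is at least $-1$, so each multiple is at least 1. A function that is 1-Lipschitz for the given metric is therefore 1-Lipschitz for the induced one. This proves Theorem 4.2 for the given metric. The other two statements follow from it as before. □

## 6. Lower Bounds

We first show that the order $d/\epsilon$ in Theorem 4.3(ii) cannot be improved.

**Theorem 6.1.** Let $\Delta$ be an even integer with $2\le\Delta<d$. There are $n=d\Delta/2$ functions on $\mathcal P_d$, each $(1/8)$-curved and 2-Lipschitz, such that $\nu(\mathcal N)\ge0$ and

$$\nu(\mathcal I)\le-1/(16\Delta)\qquad\text{whenever }|\mathcal I|\le d\Delta/4.$$

**Proof.** Take a $\Delta$-regular graph on $\{1,\dots,d\}$, for instance a circulant. For each edge $i=\{a,b\}$, let $x_i:=(e_a+e_b)/\sqrt2$. Define

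$$B:=\frac1n\sum_ix_ix_i^T,\qquad f_i(M):=\log(x_i^TMx_i)+\log\operatorname{trace}(BM^{-1}).$$

Lemma 4.3(i) applies with $\Pi(G)=G\otimes G^{-T}\otimes I$ and $\ell=2$. We have $\operatorname{trace}B=1$, and the row sums of $B$ give $\|B\|_{\rm op}\le2/d$. By averaging and the Cauchy–Schwarz inequality,

$$\max_ie^{f_i(M)}\ge\operatorname{trace}(BM)\operatorname{trace}(BM^{-1})\ge1.$$

Hence $\nu(\mathcal N)\ge0$.

Let $|\mathcal I|\le n/2$. Let $T$ be the symmetric matrix with $T_{ab}=-1$ on the edges in $\mathcal I$, with $T_{ab}=1$ on the other edges, and with zeros elsewhere. Then $\|T\|_{\rm op}\le\Delta$, and

$$\operatorname{trace}(BT)=1-2|\mathcal I|/n\ge0,\qquad\operatorname{trace}(BT^2)\le(2/d)\,d\Delta=2\Delta.$$

Put $t:=1/(8\Delta)$ and $M:=I+tT$. Since $M^{-1}\preceq I-tT+2t^2T^2$, we obtain $\operatorname{trace}(BM^{-1})\le1+t/2$. For $i\in\mathcal I$, we have $x_i^TMx_i=1-t$. Therefore, $f_i(M)\le-t/2$. □

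Combine this with Theorem 4.3(ii) and the Helly bound. For $d\ge3$ and $\epsilon<1/32$, the worst-case size of a smallest $\epsilon$-core set for $(1/8)$-curved functions on $\mathcal P_d$ is then of order $\min\{d/\epsilon,d^2\}$.

We next show that the order $\rho/\epsilon^2$ in Theorem 5.1 cannot be improved. Let $\mathcal H^m$ denote the real hyperbolic space of dimension $m$ and curvature $-1$.

**Theorem 6.2.** Let $s\ge1$ and $m\ge2$ be integers, and let $\epsilon:=1/(10\sqrt m)$. The space $\mathbb R^s\times(\mathcal H^m)^s$, of rank $\rho=2s$, contains a finite family of convex sets such that every $\rho/(800\epsilon^2)$ or fewer of them intersect, but no point is within distance $\epsilon$ of all of them.

**Proof.** We use the Klein model of $\mathcal H^m$ and, as in Ref. 13, a regular simplex. Let $v_0,\dots,v_m$ be unit vectors with $v_i^Tv_j=-1/m$ for $i\ne j$. Put

$$\beta:=1/(2\sqrt m),\qquad\alpha:=\operatorname{artanh}\beta\ge\beta,\qquad\mathcal D_i:=\{x\in\mathcal H^m:v_i^Tx\ge\beta\}.$$

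The origin is at distance $\alpha$ from each $\mathcal D_i$. Every $x$ has $v_i^Tx\le0$ for some $i$, and projecting onto the diameter through $v_i$ shows that then $\operatorname{dist}(x,\mathcal D_i)\ge\alpha$. If $|\mathcal I|\le m/2$, then $2\beta\sum_{i\in\mathcal I}v_i$ has squared norm at most $1/2$ and lies in $\mathcal D_i$ for every $i\in\mathcal I$.

Write the points of the product as $(t,x_1,\dots,x_s)$, and consider the convex sets

$$\mathcal C_{ji}:=\{t_j\ge\operatorname{dist}(x_j,\mathcal D_i)\},\qquad\mathcal C:=\Big\{\sum_jt_j\le s\alpha/2\Big\}.$$

Take a subfamily with at most $sm/4=\rho/(800\epsilon^2)$ members. At most $s/2$ indices $j$ occur in more than $m/2$ of them. For these $j$, choose $x_j=0$ and $t_j=\alpha$. For the other $j$, choose $x_j$ in the relevant sets $\mathcal D_i$ and $t_j=0$. This point lies in every member of the subfamily.

Conversely, suppose that a point is within distance $\theta$ of every set. Then $t_j\ge\alpha-\sqrt2\,\theta$ for every $j$, while $\sum_jt_j\le s\alpha/2+\sqrt s\,\theta$. Hence $\theta\ge\alpha/(2+2\sqrt2)>\beta/5=\epsilon$. □

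The distances to these sets are convex and 1-Lipschitz, so the same lower bound holds for $\epsilon$-core sets.

## 7. Conclusions and Future Work

For fixed accuracy, every geodesically convex Lipschitz min-max problem over ellipsoids has a core set of size linear in $d$, although it has on the order of $d^2$ variables. The small core sets of the MVEE problem are one instance of this fact. On normalized symmetric spaces of nonpositive curvature, the rank plays the role that the dimension plays in the exact Helly theorem.

Two questions remain open. First, for general Lipschitz functions on $\mathcal P_d$, and for $\epsilon$ between order $1/d$ and a small constant, we have the bounds $\Omega(d/\epsilon)$ and $O(d/\epsilon^2)$. Theorem 6.2 does not close this gap, because its example needs matrices whose size is much larger than the rank. Second, our proofs give no running time. Lemma 4.1 finds an ascent direction whenever the support is too large, which suggests a local search method. Analyzing it would require control of the step lengths and of the limit $\eta\to0$.
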